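# Dueling Bandits with Weak Regret: The Sharp Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

We study dueling bandits under weak regret, which counts the duels that leave out the best arm. Suppose that $N$ arms are totally ordered and that the better arm wins each duel with probability at least $p>1/2$. Chen and Frazier (2017) bounded the expected weak regret by $O(N\log N/(2p-1)^6)$, and later work reached the order $N/(2p-1)^2$. We show that the minimax value is
$$\frac{N+O(\log^2N)}{2(2p-1)^2},$$
uniformly in $N$ and $p$. It is attained by a simple algorithm, *Winner Stays with a Threshold* (WS-T), that knows neither $p$ nor the horizon. For fixed $p$ and $N\to\infty$, WS-T is also minimax for every tail probability of the regret, and for utility-based weak regret. Finally, the total order is needed for this constant: if only a Condorcet winner is assumed and $p$ is close to $1/2$, the minimax constant is strictly larger.

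## 1 Introduction

A recommender that shows two items at a time can learn from which one the user picks. The user is well served whenever her favorite is one of the two, so the system can keep exploring with the other. We ask how often it must fail to show the favorite.

The standard model is the dueling bandit problem. Items are arms, each display is a duel, and the failures just described make up the *weak regret* (Yue et al., 2012). Write $\gamma=2p-1$, where $p$ is a lower bound on the probability that the better arm wins a duel. The main theorem of Chen and Frazier (2017) states that, under a total order, their algorithm WS-W has expected cumulative weak regret at most
$$\frac{2p^3}{\gamma^6}N(\log N+1)+\frac N{\gamma^2}.$$
The best later bound in these parameters is $O(N/\gamma^2)$, which follows from Saad et al. (2024). It leaves open the optimal constant, and whether a total order helps at all.

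We determine the constant and show that the order does help. Our algorithm, WS-T, has expected weak regret at most $(N+O(\log^2N))/(2\gamma^2)$. No algorithm can guarantee less than $(N-1-2\log N)/(2\gamma^2)$, even if it knows $p$. The ratio of these bounds tends to one uniformly in $p$. We also find the best possible limiting distribution of the regret, and prove that cyclic preferences force a larger constant when $\gamma$ is small.

Section 2 discusses earlier work and Section 3 sets up the problem. Section 4 defines WS-T and presents the upper bound, the lower bound and their extensions. Section 5 concludes. The lemmas and Theorem 4 are proved in the supplement.

## 2 Related Work

Chen and Frazier (2017) obtained weak regret that does not grow with time, with dependence $N\log N$ under a total order and $N^2$ under a Condorcet winner. We take from them the rounds of challenges against an incumbent, the rule for dismissing a challenger, and the use of the gambler's ruin. The observation that random challengers cause only logarithmically many changes of incumbent appears in their paper and in Yue et al. (2012). Peköz et al. (2022) study a related rule in which challengers wait in a queue.

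Saad et al. (2024) analyze gap-weighted weak regret under a Condorcet winner. As Wang and Ding (2026) explain, their results give binary weak regret $O(N/\Delta_*^2)$, where $\Delta_*\ge\gamma/2$ is the winner's smallest gap, and this order is unavoidable in the worst case. Wang and Ding obtain $O(N\gamma^{-2}\log(2/\gamma))$ with an incumbent-based algorithm. Neither result identifies the leading constant. Our bounds, like those of Chen and Frazier, depend on the smallest gap over all pairs. The bounds of Saad et al. remain preferable when two inferior arms are nearly tied.

Finding a maximum from noisy comparisons is a related problem (Feige et al., 1994). For known $p$ and error probability $\delta\to0$, Zhu et al. (2023) show that it takes $(1+o(1))N\log(1/\delta)/\mathrm{KL}(p,1-p)$ comparisons. Their algorithm screens items against one good item, and their lower bound moves one item to the top of a fixed order. We use both ideas. Expected weak regret is decided while the chance of error is still of constant order, so it requires a different analysis.

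Our lower bound also uses the random walk that underlies the symmetric two-armed Bernoulli bandit (Feldman, 1962; Kobzar and Kohn, 2022; see Rodman, 1978, for many arms). It controls one error term by the entropy of the best arm, in the manner of Russo and Van Roy (2016).

## 3 Problem Formulation

There are $N\ge2$ arms. At each time $t=1,2,\dots$ the algorithm chooses arms $i$ and $j$ and sees which one wins. Given the past, $i$ wins with probability $p_{i,j}=1-p_{j,i}$. Arm $i$ is *better* than $j$ if $p_{i,j}>1/2$.

Fix $p\in(1/2,1)$. The class $\mathcal C(N,p)$ consists of the instances in which $\max(p_{i,j},p_{j,i})\ge p$ for all $i\ne j$ and one arm, the Condorcet winner, is better than all others. The subclass $\mathcal T(N,p)$ consists of those in which "better" is a total order. In upper bounds we call the winner arm 1 and, under a total order, number all arms from best to worst. The algorithm does not know this numbering.

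The cumulative weak regret $R$ is the number of duels, over the infinite horizon, that do not contain the winner. Under a total order, $R_k$ is the number of duels that contain none of the $k$ best arms, so $R_1=R$.

Logarithms are natural. We put $q=1-p$, $\gamma=p-q$ and $\rho=q/p$, and we often use
$$\gamma\le1-\rho=\frac\gamma p\le2\gamma,\qquad 1-\sqrt\rho\ge\frac\gamma2,\qquad\frac{1+\rho}{1-\rho}=\frac1\gamma .$$

## 4 Winner Stays with a Threshold

Section 4.1 defines the algorithm, Section 4.2 bounds its regret, and Section 4.3 gives the matching lower bound. Sections 4.4 to 4.6 treat tail probabilities, the Condorcet winner setting and utilities.

### 4.1 The Algorithm (WS-T)

In round $\ell$ of WS-W, a challenger may need a lead as large as about $N\ell$ to replace the incumbent. WS-T asks only for a statistically significant lead.

> **Algorithm 1 (WS-T).** Set $b=32\log N$. Draw $V_1,\dots,V_N$ independently and uniformly from $(0,1)$, and list the arms by increasing $V_j$. The first arm on the list is the incumbent.
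>
> For $\ell=1,2,\dots$, and for each arm $j$ in list order:
>
> 1. If $j$ is the incumbent, go on to the next arm.
> 2. Otherwise duel $j$ repeatedly against the incumbent. Let $X_n$ be one plus the wins minus the losses of $j$ in the first $n$ of these duels.
> 3. Stop at the first $n\ge1$ with $X_n=0$ or $X_n\ge\max\{\ell,\sqrt{bn}\}$. In the second case, $j$ becomes the incumbent.

Each value of $\ell$ is a *round*. The turn of arm $j$ in round $\ell$ is the *iteration* $(\ell,j)$. Its *challenger* is $j$, its *position* is $\ell-1+V_j$, and its *length* is its number of duels, possibly zero. Iterations occur in order of position.

**Example.** Suppose the list is $3,4,1,2$, so arm 3 starts as incumbent. Arm 4 wins once, loses twice and is dismissed. Arm 1 happens to lose its first duel and is dismissed too. Arm 2 never falls behind, reaches the threshold and takes over. Arm 1 gets a fresh chance in every later round, and regret stops once it takes over for good.

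### 4.2 Analysis of WS-T

Give each iteration its own sequence $U_1,U_2,\dots$ of independent uniform variables. Challenger $j$ wins its $n$th duel against incumbent $i$ when $U_n\le p_{j,i}$. The iteration's *$p$-walk* starts at 1, and at step $n$ it moves up by one if $U_n\le p$ and down by one otherwise. The *$q$-walk* is defined in the same way with $q$. The process $X$ is at least the $p$-walk if the challenger is better, and at most the $q$-walk if the challenger is worse.

The following depend only on the iteration's own variables.

- An iteration is *good* if its $p$-walk never hits 0. This has probability $1-\rho$. A better challenger is never dismissed in a good iteration.
- An iteration is *misleading* if its $q$-walk meets the threshold of Step 3 before hitting 0. A worse challenger can take over only in a misleading iteration.
- $Y$ is the time at which the $q$-walk hits 0. It has mean $1/\gamma$, and it bounds the length when the challenger is worse.

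The first two lemmas show that iterations are short and rarely misleading.

**Lemma 1.** *Given the list and the variables of all earlier iterations, an iteration in round $\ell$ has expected length at most $c_\ell=4\ell+3b/\gamma$. In particular, it ends almost surely.*

**Lemma 2.** *An iteration in round $\ell$ is misleading with probability at most $2b\,\rho^{(\ell-1)/2}/(\ell N^4)$.*

We next set aside two kinds of iteration. An iteration $(\ell,j)$ with $j\ge2$ is *early* if no arm $i\le j$ has had a good iteration before it. An iteration $s$ is *spoiled* if there are iterations $v<u<s$ such that $v$ is good, $u$ is misleading, and arm 1 has no good iteration strictly between $u$ and $s$. Let $Z$ be the total length of the iterations that are early or spoiled.

**Lemma 3.** *There is an absolute constant $C$ such that $\mathbb EZ\le C\gamma^{-2}\log^2N$.*

Lemmas 1 to 3 hold throughout $\mathcal C(N,p)$. The total order enters in the next lemma. Let $W_k$ be the position of the first good iteration of any of the arms $1,\dots,k$. Let $M_k$ be the sum of $Y$ over the iterations of arms $j>k$ with position below $W_k$.

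**Lemma 4.** *Under a total order, $R_k\le M_k+Z$ almost surely for every $k$.*

We can now prove the upper bound.

**Theorem 1.** *There is an absolute constant $C$ such that, for all $N\ge2$, all $p\in(1/2,1)$ and every instance in $\mathcal T(N,p)$, WS-T satisfies*
$$\mathbb ER\le\frac{N-1}{2(2p-1)^2}+\frac{C\log^2N}{(2p-1)^2}.$$

*Proof.* The variable $W_k$ depends only on the variables of arms $1,\dots,k$. For $j>k$, given $W_k=w$, the expected number of iterations of $j$ with position below $w$ is
$$\sum_{\ell\ge1}\mathbb P(\ell-1+V_j<w)=w.$$
The variables $Y$ of arm $j$ are independent of $W_k$ and $V_j$. Hence
$$\mathbb EM_k=\frac{N-k}{\gamma}\,\mathbb EW_k.\tag{1}$$
We have $W_1=G+V_1$, where $G$ is independent of $V_1$ and $\mathbb P(G\ge n)=\rho^n$ for integers $n\ge0$. Therefore
$$\mathbb EW_1=\frac\rho{1-\rho}+\frac12=\frac1{2\gamma}.$$
Lemmas 3 and 4 finish the proof. ∎

We have not tried to optimize $b$ or $C$.

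### 4.3 A Matching Lower Bound

In all lower bounds we assume that the two arms of a duel are distinct. A self-duel can be replaced by a duel that contains the same arm, with the outcome ignored, and this does not increase regret. We include the algorithm's internal randomness in the history.

A *base* is an arbitrary choice of the better arm in each pair, with the better arm winning with probability exactly $p$. To *promote* a set $A$ is to make every arm in $A$ better than every arm outside $A$, leaving the other pairs unchanged. The *uniform instance* is a base given by a uniformly random total order. By symmetry, promoting an independent, uniformly random $k$-set in it yields the uniform instance again.

Fix a base and promote one uniformly random arm. At time $t$, let $J_t$ be the arm in the duel that is worse in the base, and let $I_t$ be the other. We say that the duel *tests* $J_t$. The tested arm wins with probability $p$ if it is the promoted arm, and with probability $q$ otherwise.

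Let $S_j$ be the wins minus the losses of $j$ in the duels that have tested it. The posterior probability $\pi_j(t)$ that $j$ is promoted, just before duel $t$, is then proportional to $\rho^{-S_j}$.

The next lemma assigns the same cost to every pair of arms, whatever the algorithm does.

**Lemma 5.** *If $\mathbb ER<\infty$, then for all $i\ne j$,*
$$\mathbb E\sum_t\mathbf 1\{J_t\in\{i,j\}\}\min\{\pi_i(t),\pi_j(t)\}=\frac1{N\gamma^2}.$$

This cost can overstate the regret, because the untested arm may be the winner. The following lemma bounds the excess.

**Lemma 6.** $\ \mathbb E\sum_t\min\{\pi_{I_t}(t),\pi_{J_t}(t)\}\le\gamma^{-2}\log N$.

**Theorem 2.** *For all $N\ge2$ and $p\in(1/2,1)$, every algorithm, even one that knows $p$, satisfies*
$$\mathbb ER\ge\frac{N-1-2\log N}{2(2p-1)^2}$$
*on the uniform instance. Consequently, with an absolute implied constant,*
$$\inf_{\rm algorithms}\ \sup_{\mathcal T(N,p)}\mathbb ER=\frac{N+O(\log^2N)}{2(2p-1)^2}.$$

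*Proof.* Condition on the base order, and assume $\mathbb ER<\infty$. The conditional expected regret at time $t$ is
$$\sum_{i\notin\{I_t,J_t\}}\pi_i\ \ge\ \sum_{i\ne J_t}\min\{\pi_i,\pi_{J_t}\}-\min\{\pi_{I_t},\pi_{J_t}\}.$$
Sum over $t$ and take expectations. By Lemma 5, the first term on the right contributes $\binom N2/(N\gamma^2)=(N-1)/(2\gamma^2)$. By Lemma 6, the second removes at most $\gamma^{-2}\log N$. Averaging over the base gives the first claim, and Theorem 1 then gives the second. ∎

### 4.4 The Distribution of the Regret

Let $f(x)=\mathbb P(W_1>x)$. This function equals $\rho^x$ at the nonnegative integers and is linear between them. By independence, $\mathbb P(W_k>x)=f(x)^k$. For an integer $n\ge0$ and $0\le a\le1$,
$$f(n+a)=\rho^n\bigl(1-a(1-\rho)\bigr)\le e^{-(1-\rho)(n+a)}.\tag{2}$$

**Lemma 7.** *Fix $p$, $k$ and $x>0$, and promote a uniformly random $k$-set $A$ in a base. The probability that more than $xN/\gamma$ duels avoid $A$ is at least $f(x)^k-o(1)$ as $N\to\infty$, uniformly over bases and algorithms.*

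**Theorem 3.** *For fixed $p$, $k\ge1$ and $x>0$,*
$$\lim_{N\to\infty}\ \inf_{\rm algorithms}\ \sup_{\mathcal T(N,p)}\mathbb P(R_k>xN/\gamma)=f(x)^k .$$
*WS-T attains this limit for every $p$, $k$ and $x$. The lower bound holds on the uniform instance.*

*Proof.* For the lower bound, average Lemma 7 over a uniformly random base order.

For the upper bound, note that the law of $M_k$ does not depend on the instance. Given $W_k=w$, it is a sum of $N-k$ independent, identically distributed terms with mean $w/\gamma$, whose law does not depend on $N$. By the law of large numbers, $\gamma M_k/N$ converges in distribution to $W_k$. By Lemma 3, $Z/N\to0$ in probability, uniformly over instances. Lemma 4 and the continuity of $f$ give the claim. ∎

### 4.5 The Condorcet Winner Setting

Without a total order, WS-T still has finite regret, although our bound for it exceeds that of Saad et al. (2024) by a logarithmic factor. When $\gamma$ is small, no algorithm can keep the constant $1/2$.

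**Theorem 4.**

*(a) On $\mathcal C(N,p)$, WS-T has $\mathbb ER=O(\gamma^{-2}N\log N)$.*

*(b) There are absolute constants $c,\gamma_0>0$ such that, for each fixed $p$ with $\gamma\le\gamma_0$,*
$$\liminf_{N\to\infty}\ \frac{\gamma^2}N\inf_{\rm algorithms}\ \sup_{\mathcal C(N,p)}\mathbb ER\ \ge\ \frac12+c .$$

The reason for (b) is that a total order supplies an incumbent that is better than almost every challenger. In a random tournament, some duels must be spent on learning which arm of a pair is testing the other.

### 4.6 Extension to Utility-Based Regret

Suppose the ordered arms have utilities $u_1\ge\dots\ge u_N$, and that a duel between $i$ and $j$ costs $u_1-\max\{u_i,u_j\}$. The total cost is $R^u=\sum_{k<N}(u_k-u_{k+1})R_k$. By (2),
$$\mu_k:=\mathbb EW_k=\int_0^\infty f(x)^k\,dx=\frac{1-\rho^{k+1}}{(k+1)(1-\rho)(1-\rho^k)}\le\frac1{k\gamma}.$$

**Corollary 1.** *On $\mathcal T(N,p)$, WS-T satisfies*
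$$\mathbb ER^u\le\frac N\gamma\sum_{k<N}(u_k-u_{k+1})\mu_k+\frac{C(u_1-u_N)\log^2N}{\gamma^2}.$$
*If $p$ is fixed and the utilities are the first $N$ terms of a fixed bounded sequence, then the minimax value of $\mathbb ER^u/N$ tends to $\gamma^{-1}\sum_{k\ge1}(u_k-u_{k+1})\mu_k$.*

*Proof.* The upper bound follows from (1) and Lemmas 3 and 4. On the uniform instance, Theorem 3 and Fatou's lemma give $\liminf\gamma\,\mathbb ER_k/N\ge\mu_k$ for each $k$ and any sequence of algorithms. Apply Fatou's lemma again to the sum over $k$. ∎

For utilities evenly spaced in $[0,1]$, the upper bound is $O(\gamma^{-2}\log^2N)$. The utility-based bound of Chen and Frazier grows as $N\log N$ in this case.

## 5 Conclusion

Under a total order, the minimax weak regret is $N/(2(2p-1)^2)$ up to a relative error $O(\log^2N/N)$. One algorithm attains it without knowing $p$, and is asymptotically minimax for tail probabilities and utilities as well. The exact second-order term and the exact constant in the Condorcet winner setting remain open.

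## References

- B. Chen and P. I. Frazier. Dueling bandits with weak regret. *ICML*, 2017.
- U. Feige, P. Raghavan, D. Peleg and E. Upfal. Computing with noisy information. *SIAM J. Comput.*, 1994.
- D. Feldman. Contributions to the "two-armed bandit" problem. *Ann. Math. Statist.*, 1962.
- W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. I, 3rd ed. Wiley, 1968.
- V. A. Kobzar and R. V. Kohn. A PDE-based analysis of the symmetric two-armed Bernoulli bandit. arXiv:2202.05767, 2022.
- E. Peköz, S. M. Ross and Z. Zhang. Dueling bandit problems. *Probab. Engrg. Inform. Sci.*, 2022.
- L. Rodman. On the many-armed bandit problem. *Ann. Probab.*, 1978.
- D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. *JMLR*, 2016.
- E. M. Saad, A. Carpentier, T. Kocák and N. Verzelen. On weak regret analysis for dueling bandits. *NeurIPS*, 2024.
- P. Wang and Y.-X. Ding. Tree-guided identify-then-exploit: A unified framework of best arm identification and regret minimization for dueling bandits. arXiv:2606.01799, 2026.
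- Y. Yue, J. Broder, R. Kleinberg and T. Joachims. The $K$-armed dueling bandits problem. *J. Comput. Syst. Sci.*, 2012.
- B. Zhu, Z. Wang, N. Ghaddar, J. Jiao and L. Wang. Noisy computing of the OR and MAX functions. arXiv:2309.03986, 2023.

# Supplementary Materials

## A Gambler's Ruin Facts

Consider a $\pm1$ random walk that starts at 0 and moves up with probability $(1+g)/2$, where $0<g\le1$. Put $\rho_g=(1-g)/(1+g)$, and let $T_d$ be the hitting time of $d$. We use the following standard facts (see Feller, 1968, Chapter XIV).

- **(F1)** $\mathbb P(T_{-d}<\infty)=\rho_g^d$ for $d\ge1$.
- **(F2)** $\mathbb ET_1=1/g$ and $\mathbb E[T_{-1};T_{-1}<\infty]=\rho_g/g$.
- **(F3)** The expected number of visits to $d$, counting time 0, is $1/g$ for $d\ge0$ and $\rho_g^{|d|}/g$ for $d<0$.

## B Proof of Lemma 1

If the challenger is worse, the expected length is at most $\mathbb EY=1/\gamma$. So suppose it wins each duel with probability $(1+g)/2$, where $g\ge\gamma$. Continue the walk $X$ forever. Let $\tau$ be the length of the iteration and $\tau_0$ the time at which $X$ hits 0. Since $\tau\le\tau_0$, (F2) gives $\mathbb E[\tau;\tau_0<\infty]\le1/g$.

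By (F1), the event $\tau_0=\infty$ has probability $1-\rho_g\le2g$. Conditioned on it, $X$ is a Markov chain that moves up from $x\ge1$ with probability
$$\frac{1+g}2\cdot\frac{1-\rho_g^{x+1}}{1-\rho_g^x}\ge\frac{1+g}2 .$$
Thus $X_n-gn$ is a submartingale under the conditional law.

Let $\sigma=\min(\tau,n)$ and $a=\mathbb E[\sigma\mid\tau_0=\infty]$. The walk has unit steps and has not stopped before $\sigma$, so $X_\sigma-1\le\ell+\sqrt{b\sigma}$. Optional stopping and Jensen's inequality give
$$ga\le\ell+\sqrt{ba}\le\ell+\frac{ga}2+\frac b{2g}.$$
Hence $a\le2\ell/g+b/g^2$. Letting $n\to\infty$, we obtain $\mathbb E\tau\le1/g+4\ell+2b/g\le c_\ell$. ∎

## C Proof of Lemma 2

Under the $q$-walk, an $n$-step path from 1 to $x\ge\ell$ has probability
$$2^{-n}(4pq)^{n/2}\rho^{(x-1)/2}\le2^{-n}\rho^{(\ell-1)/2}.$$
It therefore suffices to show that a symmetric walk $X$ started at 1 meets the threshold before hitting 0 with probability at most $2b/(\ell N^4)$.

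Suppose it first does so at time $n$ and height $x$. Choose $h\in\{\ell,2\ell,4\ell,\dots\}$ with $h\le x<2h$. Then $n\le x^2/b<4h^2/b$. Also $x\le2n\le2x^2/b$, so $x\ge b/2$ and $h>b/4$. Thus, for some such $h>b/4$, the walk hits $h$ before 0 and within $4h^2/b$ steps.

Fix this $h$ and put $\lambda=b/(4h)<1$. The process $\sinh(\lambda X_n)/(\cosh\lambda)^n$, stopped when $X$ hits 0, is a nonnegative martingale. It starts at $\sinh\lambda\le1.2\lambda$. Since $\cosh\lambda\le e^{\lambda^2/2}$, on the event above it reaches at least
$$\sinh(b/4)\,e^{-b/8}\ge0.4\,e^{b/8}=0.4N^4.$$
By the maximal inequality, the event has probability at most $3\lambda/N^4\le b/(hN^4)$. Summing over $h$ gives the claim. ∎

## D Proof of Lemma 3

Whether an iteration is early or spoiled is determined by the list and the variables of earlier iterations. By Lemma 1, we may therefore charge $c_\ell$ for each such iteration in round $\ell$. Note that $b\ge4$.

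*Early iterations.* The number of arms in $\{1,\dots,j\}$ listed before $j$ is uniform on $\{0,\dots,j-1\}$. So $(\ell,j)$ is early with probability
$$\rho^{j(\ell-1)}\,\frac{1-\rho^j}{j(1-\rho)}.$$
Multiplying by $c_\ell$ and summing over $\ell$ and $j$ gives
$$\sum_{j=2}^N\frac1{j(1-\rho)}\Bigl(\frac4{1-\rho^j}+\frac{3b}\gamma\Bigr)\le\frac{4b\log N}{\gamma^2}.$$

*Spoiled iterations.* Fix the list and an iteration $u$ in round $\ell$. Some iteration before $u$ is good with probability at most $N\ell(1-\rho)\le2\gamma N\ell$. This event, the event that $u$ is misleading, and the variables of later iterations are independent.

Divide the iterations after $u$ into consecutive blocks of $N$. Each block contains one iteration of arm 1, and block $n$ lies in rounds at most $\ell+n$. An iteration in block $n$ can be spoiled through $u$ only if arm 1 has no good iteration in the first $n-1$ blocks. Given the two events above, the expected charge through $u$ is thus at most
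$$\sum_{n\ge1}N\rho^{n-1}c_{\ell+n}=N\Bigl(\frac{c_\ell}{1-\rho}+\frac4{(1-\rho)^2}\Bigr)\le\frac{4N}\gamma\Bigl(\ell+\frac b\gamma\Bigr).$$
Each round has $N$ choices of $u$. By Lemma 2, the total is at most
$$\sum_{\ell\ge1}N\cdot\frac{2b\rho^{(\ell-1)/2}}{\ell N^4}\cdot2\gamma N\ell\cdot\frac{4N}\gamma\Bigl(\ell+\frac b\gamma\Bigr)
=\frac{16b}N\sum_{\ell\ge1}\rho^{(\ell-1)/2}\Bigl(\ell+\frac b\gamma\Bigr)\le\frac{48b^2}{N\gamma^2}.$$
Since $b=32\log N$, both totals are $O(\gamma^{-2}\log^2N)$. ∎

## E Proof of Lemma 4

Let $s$ be an iteration that is not spoiled. We claim that its incumbent is at least as good as every arm that has had a good iteration before $s$.

Let $i$ be the best such arm, and let $v$ be its last good iteration before $s$. At the end of $v$ the incumbent is $i$ or a better arm. By the choice of $i$ and $v$, arm 1 has no good iteration strictly between $v$ and $s$. A misleading iteration in that range would therefore spoil $s$, so there is none. Every change of incumbent in that range is then an improvement, which proves the claim.

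Now let $(\ell,j)$ be neither early nor spoiled, and suppose it contributes to $R_k$. Both $j$ and the incumbent have index above $k$. By the claim, its position is below $W_k$. Since it is not early, the claim also shows that the incumbent is better than $j$. Its length is therefore at most its variable $Y$, which is a term of $M_k$. ∎

## F Proofs of Lemmas 5 and 6

*Proof of Lemma 5.* Let $\mathbb P_i$ be the law of the history when $i$ is promoted. We first show that, $\mathbb P_i$-almost surely, infinitely many duels test $i$ or $j$.

Let $H$ be the event that none does after time $t_0$. On $H$, the likelihood ratio of $\mathbb P_j$ to $\mathbb P_i$ stays in $[\rho^{t_0},\rho^{-t_0}]$, so the two laws have the same null subsets of $H$. Because $\mathbb ER<\infty$, all but finitely many duels contain $i$ under $\mathbb P_i$, and all but finitely many contain $j$ under $\mathbb P_j$. Almost surely on $H$, then, all late duels are between $i$ and $j$. Each such duel tests one of them, so $\mathbb P_i(H)=0$.

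The difference $D=S_i-S_j$ changes only at tests of $i$ or $j$. Under $\mathbb P_i$, arm $i$ wins each of its tests with probability $p$, and arm $j$ loses each of its tests with probability $p$. Whichever arm is tested, $D$ rises by one with probability $p$ and otherwise falls by one. Its values $D_0=0,D_1,\dots$ just before the successive tests therefore form a random walk with drift $\gamma$.

We have $\min\{\pi_i,\pi_j\}=\pi_i\min\{1,\rho^D\}$. Also, $\mathbb E[\pi_i(t)\Phi]=\mathbb E_i[\Phi]/N$ for any nonnegative function $\Phi$ of the history before duel $t$. By (F3), the sum in the lemma equals
$$\frac1N\sum_{n\ge0}\mathbb E_i\min\{1,\rho^{D_n}\}=\frac1{N\gamma}\Bigl(\sum_{d\ge0}\rho^d+\sum_{d\ge1}\rho^d\Bigr)=\frac1{N\gamma^2}.\qquad∎$$

*Proof of Lemma 6.* Write $\pi=\pi_{J_t}(t)$. Given the history, the tested arm wins with probability $a=q+\gamma\pi$. By Pinsker's inequality, the conditional mutual information between the outcome and the promoted arm is
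$$\pi\,\mathrm{KL}(p,a)+(1-\pi)\,\mathrm{KL}(q,a)\ge2\gamma^2\pi(1-\pi)\ge\gamma^2\min\{\pi,1-\pi\}.$$
Since $\pi_{I_t}\le1-\pi$, this is at least $\gamma^2\min\{\pi_{I_t},\pi_{J_t}\}$. By the chain rule, the expected sum of these informations is at most the entropy of the promoted arm, which is $\log N$. ∎

## G Proof of Lemma 7

Let $m=\lceil\sqrt N\rceil$ and $T=\lfloor xN/\gamma\rfloor+km$. Let $\mathbb P_0$ be the law of the first $T$ duels under the base, and $\mathbb P_A$ their law when $A$ is promoted. Put $L_j=\rho^{-S_j}$, evaluated after $T$ duels. This is the likelihood ratio of $\mathbb P_{\{j\}}$ to $\mathbb P_0$, so $\mathbb E_0L_j=1$. On histories in which no two arms of $A$ have met, the ratio of $\mathbb P_A$ to $\mathbb P_0$ is $\prod_{j\in A}L_j$.

Call an arm *heavy* if it appears in at least $m$ of the $T$ duels. At most $2T/m=o(N)$ arms are heavy. If $A$ contains none, more than $xN/\gamma$ duels avoid $A$. Fix $K\ge1$ and put $w_j=\min(L_j,K)\mathbf 1\{j\text{ is not heavy}\}$. The probability in the lemma is at least the average over $A$ of
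$$\mathbb E_0\Bigl[\mathbf 1\{\text{no two arms of }A\text{ have met}\}\prod_{j\in A}w_j\Bigr].$$

For a fixed history, draw $k$ arms independently and uniformly. Two of them coincide or have met with probability at most $\binom k2(N+2T)/N^2=o(1)$. Since $0\le w_j\le K$, the average above is at least $\mathbb E_0[(N^{-1}\sum_jw_j)^k]-o(1)$. By Jensen's inequality and the bound on the number of heavy arms, it is at least
$$\Bigl(\frac1N\sum_j\mathbb E_0\min(L_j,K)\Bigr)^k-o(1).\tag{3}$$

Let $h$ be the affine function that agrees with $f$ on $[\lfloor x\rfloor,\lfloor x\rfloor+1]$. By convexity, $h(n)\le\rho^n$ for every integer $n$. Hence
$$\min(L_j,K)\ge h(-S_j)-\bigl(h(-S_j)-K\bigr)^+ .$$
Markov's inequality gives $\mathbb P_0(S_j\ge n)\le\rho^n$. The last term therefore has expectation at most $\varepsilon_K=\sum_{n\ge1}\rho^n(h(-n)-K)^+$, which tends to 0 as $K\to\infty$.

Under $\mathbb P_0$, each duel lowers $\sum_jS_j$ by $\gamma$ in expectation. The average in (3) is thus at least
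$$h(\gamma T/N)-\varepsilon_K=f(x)-\varepsilon_K-o(1).$$
No error term depends on the base or the algorithm. Let $N\to\infty$ and then $K\to\infty$. ∎

## H Proof of Theorem 4

**Part (a).** The claim in Section E needs no total order when $i=1$. After the first good iteration of arm 1, every unspoiled iteration therefore has arm 1 as incumbent and causes no regret. An iteration in round $\ell$ has no earlier good iteration of arm 1 with probability at most $\rho^{\ell-1}$. Lemmas 1 and 3 give
$$\mathbb ER\le N\sum_{\ell\ge1}\rho^{\ell-1}c_\ell+\mathbb EZ\le\frac{4bN+C\log^2N}{\gamma^2}.$$

**Part (b).** Orient every pair of the base by an independent fair coin, and promote a uniformly random arm. The resulting instance lies in $\mathcal C(N,p)$. Take any sequence of algorithms, and put
$$F(y)=\liminf_{N\to\infty}\mathbb P(R>yN/\gamma^2).$$
Throughout, $\gamma$ is below a small absolute constant, and the constants in $O(\cdot)$ are absolute. Steps 1 to 3 show that, for an absolute $c_1\in(0,1]$,
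$$F(y)\ge1-2y+c_1y^{3/2}-O(\gamma)\qquad(0<y\le1).\tag{4}$$

*Step 1: likelihood ratios.* Let $T=\lfloor yN/\gamma^2\rfloor+\lceil\sqrt N\rceil$. Let $\mathbb Q$ be the law of the first $T$ duels under the random base with no promotion. Expectations in Steps 1 to 3 are under $\mathbb Q$.

Let $\theta_{ij}$ be the current posterior probability under $\mathbb Q$ that $i$ is better than $j$. The orientations of different pairs remain independent given the history. Promoting $j$ has the same law as conditioning the base on $j$ being better than all other arms. Its likelihood ratio to $\mathbb Q$ is therefore $L_j=\prod_{i\ne j}2\theta_{ji}$. Each $\theta_{ij}$ and each $L_j$ is a martingale.

In a duel between $i$ and $j$ with $\theta=\theta_{ij}$, arm $j$ wins with probability $p-\gamma\theta$. Both $L_j$ and $\theta_{ji}$ are multiplied by $1+\xi$, where $\xi=\gamma\theta/(p-\gamma\theta)$ if $j$ wins and $\xi=-\gamma\theta/(q+\gamma\theta)$ otherwise. Given the history,
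$$\mathbb E\xi=0,\qquad|\xi|=O(\gamma),\qquad\mathbb E\xi^2=4\gamma^2\theta^2(1+O(\gamma)).\tag{5}$$

*Step 2: many duels are inefficient.* A duel between $i$ and $j$ is *efficient for $j$* if $\theta_{ij}\ge3/4$ and $L_j\ge1/2$ just before it. It is *inefficient* if it is efficient for neither arm. Write the expected numbers of inefficient and efficient duels as $\alpha N/\gamma^2$ and $\beta N/\gamma^2$. Then $\alpha+\beta=y+o(1)$.

Mark both arms of a pair when its $\theta$ first leaves $(1/4,3/4)$. Until then, all duels of that pair are inefficient. By (5), each of them raises $(\theta-1/2)^2$ by $O(\gamma^2)$ in expectation, and at the exit this square is at least $1/16$. Optional stopping, summed over pairs, shows that the expected number of arms marked by time $T$ is $O(\alpha N)$.

A duel can be efficient for $j$ only after the time $\tau_j$ at which $j$ is first marked. The process $L_j^{1/3}$ is a nonnegative supermartingale. By (5) and Taylor's theorem, it falls in conditional expectation by at least $c_2\gamma^2$ at each duel that is efficient for $j$, where $c_2>0$ is absolute. Optional stopping gives $\mathbb E[L_j(\tau_j);\tau_j\le T]\le1$. With Hölder's inequality,
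$$c_2\beta N\le\mathbb E\sum_{j:\,\tau_j\le T}L_j(\tau_j)^{1/3}\le N^{1/3}\bigl(O(\alpha N)\bigr)^{2/3}.$$
So $y+o(1)=\alpha+\beta=O(\alpha^{2/3})$. For large $N$ this gives $\alpha\ge c_3y^{3/2}$, with $c_3>0$ absolute.

*Step 3: the cost of inefficient duels.* Let $\phi(z)=z$ for $z\le1$ and $\phi(z)=1+\log z$ for $z>1$. This function is continuously differentiable, and $\phi''(z)=-z^{-2}\mathbf 1\{z>1\}$ for $z\ne1$. By (5), a duel between $i$ and $j$ lowers $\phi(L_j)$ in conditional expectation by at most
$$2\gamma^2\theta_{ij}^2\,\mathbf 1\{L_j\ge1/2\}\,(1+O(\gamma)).$$
Any duel thus lowers $\sum_j\phi(L_j)$ by at most $2\gamma^2(1+O(\gamma))$ in expectation.

An inefficient duel lowers it by at most $5/8$ of this amount. Indeed, if $\theta_{ij}\in(1/4,3/4)$, then $\theta_{ij}^2+\theta_{ji}^2\le5/8$. If instead, say, $\theta_{ij}\ge3/4$, then $L_j<1/2$ and $\theta_{ji}^2\le1/16$. After $T$ duels, therefore,
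$$\frac1N\sum_j\mathbb E\phi(L_j)\ge1-2y+\frac34\alpha-O(\gamma)-o(1).$$

For $K\ge1$ we have $\min(z,K)\ge\phi(z)-ze^{-K}$. This follows from $\phi(z)\le z$ and $1+\log z-K\le e^{\log z-K}$. Hence $\mathbb E\min(L_j,K)\ge\mathbb E\phi(L_j)-e^{-K}$.

For $k=1$, the derivation of (3) uses only that $L_j$ is the likelihood ratio for promoting $j$, so it applies with $\mathbb Q$ in place of $\mathbb P_0$. It gives
$$\mathbb P(R>yN/\gamma^2)\ge\frac1N\sum_j\mathbb E\min(L_j,K)-o(1).$$
Letting $N\to\infty$ and then $K\to\infty$ proves (4).

*Step 4: integration.* Since $e^{-2y}\le1-2y+2y^2$, there is an absolute $y_0\in(0,1]$ for which
$$\delta:=1-2y_0+c_1y_0^{3/2}-e^{-2y_0}>0 .$$
Note that $\delta\le y_0$. By (2), $f(y/\gamma)\le e^{-y/p}=e^{-2y}+O(\gamma)$ for $y\le1$. The function $F$ is nonincreasing, so for small enough $\gamma$, (4) gives
$$F(y)\ge f(y/\gamma)+\delta/4\qquad\text{for }y\in[y_0-\delta/8,\ y_0].$$
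Lemma 7, averaged over the base, gives $F(y)\ge f(y/\gamma)$ for every $y>0$. By Fatou's lemma,
$$\liminf_{N\to\infty}\frac{\gamma^2\,\mathbb ER}N\ge\int_0^\infty F(y)\,dy\ge\gamma\,\mathbb EW_1+\frac{\delta^2}{32}=\frac12+\frac{\delta^2}{32}.\qquad∎$$
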